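# ITERATION COUNTS AND OPTIMAL POLYNOMIAL PRECONDITIONERS FOR CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson, Micchelli and Paul proved that the Chebyshev, or min–max, polynomial preconditioner has the least condition number. They also observed that least-squares polynomials can make conjugate gradients converge sooner. We study the iteration count itself, in exact arithmetic.

Suppose the spectra of a sequence of problems fill, in a sense defined below, a finite union of intervals beginning at $0$. Let the preconditioned matrix be $q(A)$, where $q$ has a simple zero at $0$ and is positive on the rest of this set. We show that preconditioning divides the iteration count asymptotically by an explicit factor. For the set $[0,1]$ the factor is $(q'(0)/\max q)^{1/2}$.

We then consider problems with spectrum in $(0,1]$ and tolerance $\varepsilon$ which are solved to accuracy $\varepsilon/2$ by a residual polynomial of degree $k$ bounded by $e^{\Lambda}\varepsilon$ on $[0,1]$. When $m\ge2$ and $\log k\ll\Lambda\ll k/m$, the optimal worst-case count for $\deg q\le m$ is

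$$\frac km+(1+o(1))\left(\frac{9(1-m^{-2})\,k\Lambda^2}{32\,m}\right)^{1/3}.$$

One explicit polynomial attains it, and fitting the polynomial to the problem does not improve it.

Finally, take the five-point Laplacian with mesh width $h\to0$, a Gaussian right-hand side and tolerance $h^\beta$, $\beta>4$. There the min–max preconditioner of any fixed degree $m\ge3$ takes more iterations than no preconditioner, by an unbounded factor.

## 1. Introduction.

Consider the system

$$Ax=b,\tag{1.1}$$

where $A$ is symmetric and is scaled so that its eigenvalues lie in $(0,1]$. A polynomial preconditioner $M^{-1}=p(A)$ replaces $A$ by $q(A)$, where $q(\lambda)=\lambda p(\lambda)$. If $q$ has degree $m$, one step of the preconditioned conjugate gradient (PCG) algorithm costs $m$ products with $A$.

Expand the initial error in orthonormal eigenvectors, $e_0=\sum c_iv_i$. Let $\mu$ be the probability measure with mass proportional to $\lambda_ic_i^2$ at $\lambda_i$. Then $\|r(A)e_0\|_A/\|e_0\|_A$ is the $L^2(\mu)$ norm $\|r\|_\mu$. A *residual polynomial* is a real polynomial with value $1$ at $0$. A *problem* consists of $\mu$ and a tolerance $0<\varepsilon<1$. In exact arithmetic, the numbers of steps taken without and with preconditioning are

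$$k=\min\{\deg r:\|r\|_\mu\le\varepsilon\},\qquad N(q)=\min\{\deg R:\|R\circ q\|_\mu\le\varepsilon\},\tag{1.2}$$

where $r$ and $R$ range over residual polynomials [11, §3]. In particular,

$$N(q)\ge k/m.\tag{1.3}$$

Dubois, Greenbaum and Rodrigue [8] took $p$ to be a truncated Neumann series. Johnson, Micchelli and Paul [11] showed that the Chebyshev polynomial of $[\lambda_{\min},\lambda_{\max}]$ minimizes the condition number over that interval. With this choice one PCG step has the same error bound as $m$ ordinary steps. They cautioned that a comparison of bounds is not decisive, and reported that least-squares polynomials sometimes do better.

Later work confirmed the caution. Saad [16] and Ashby, Manteuffel and Otto [2] compared the two families, and adaptive polynomials were proposed in [9], [14]. Moving the Chebyshev interval away from $\lambda_{\min}$ is known to help. It has been justified through the K-condition number [12] and through the separation of the small eigenvalues [4], [5]. Asymptotic convergence factors under polynomial preconditioning are studied in [10]. To our knowledge, none of this work determines $N(q)/k$ or minimizes $N(q)$. The difficulty is that $k$ depends on the individual small eigenvalues and on $b$, and can lie far below the condition number bound [3].

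We compare $N(q)$ with $k$ without computing either. In §2 we show how to turn a residual polynomial in $\lambda$ into one in $q(\lambda)$, and conversely. The method draws on the localization of Christoffel functions and on polynomial inverse images, as used by Lubinsky [13] and Totik [19]. In §3 we find the limit of $k/N(q)$ for spectra that fill a union of intervals. In §4 we construct a preconditioner that nearly attains (1.3), uniformly in $m$, provided the residual polynomial to be matched is not too large on $[0,1]$. In §5 we prove that its worst-case excess over $k/m$ is asymptotically best possible, including the constant. In §6 we show why the min–max polynomial fails, and compare the preconditioners on Laplace's equation.

Throughout, $T_n$ is the Chebyshev polynomial and $\|\cdot\|_F$ is the maximum norm on $F$. The letters $c,C$ denote positive constants. We use the classical inequalities of Chebyshev, Markov and Bernstein freely.

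## 2. Change of variable in residual polynomials.

We begin with a form of Hermite's interpolation formula. Let $\chi_\rho$ be the indicator function of $[0,\rho)$.

LEMMA 1. *Let $0\in F\subset[0,\infty)$. Let $\Pi$ be a real polynomial of degree $n\ge1$ with $\|\Pi\|_F\le1$ and no zeros on $|z|=\rho$. Let $f$ be analytic on $|z|\le\rho$ and real on the real axis, with $f(0)=1$ and $|f|\le\delta|\Pi|$ on $|z|=\rho$. Then some residual polynomial $R$ of degree less than $n$ satisfies*

$$|R(y)|\le|f(y)|\chi_\rho(y)+4\delta,\qquad y\in F.$$

*Proof.* The real polynomial

$$R_0(y)=\frac1{2\pi i}\oint_{|z|=\rho}\Big(1-\frac z\rho\Big)f(z)\,\frac{\Pi(z)-\Pi(y)}{\Pi(z)(z-y)}\,dz$$

has degree less than $n$. For $y\in F$, $y\neq\rho$, the term $\Pi(z)$ in the numerator contributes $(1-y/\rho)f(y)\chi_\rho(y)$. Since $|z-\rho|\le2|z-y|$ on the circle, the term $\Pi(y)$ contributes at most $2\delta$ in modulus. The resulting estimate extends to $y=\rho$ by continuity. Take $R=R_0+1-R_0(0)$. ∎

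A *band set* is a finite union of nondegenerate compact intervals whose least element is $0$. Let $F\supset[0,a]$ be a band set, and let $g_F$ be the Green function of its complement with pole at infinity. The Bernstein–Walsh inequality [15] states that

$$|r(z)|\le\|r\|_F\,e^{kg_F(z)},\qquad \deg r\le k.\tag{2.1}$$

By reflection, there is a function $\theta_F$, analytic in $|w|<\sqrt a$ and real on the real axis, such that

$$g_F(w^2)=|\operatorname{Im}\theta_F(w)|,\qquad\theta_F(0)=0,\qquad\Omega_F:=\theta_F'(0)>0.$$

For $F=[0,M]$ we have $\theta_F(w)=2\arcsin(w/\sqrt M)$ and $\Omega_F=2/\sqrt M$.

We need a continuity property. Suppose the band sets $F_j$ satisfy $[0,a]\subset F_j\subset[0,M]$, each contains $F$ or is contained in $F$, and their capacities tend to that of $F$. Then

$$\theta_{F_j}\to\theta_F\quad\text{locally uniformly in }|w|<\sqrt a.\tag{2.2}$$

Indeed, $g_{F_j}-g_F$ has one sign and its value at infinity tends to zero. By Harnack's inequality it tends to zero off the positive axis. The harmonic functions $\operatorname{Im}\theta_{F_j}$ therefore converge pointwise. They are uniformly bounded because $g_{F_j}\le g_{[0,a]}$, and (2.2) follows.

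Let $\Pi_n$ be the Chebyshev polynomial of $F$, scaled so that $\Pi_n(0)=1$, and put $F^{(n)}=\Pi_n^{-1}([-1,1])$. The following facts are standard [6]. The zeros of $\Pi_n$ are positive, and $\|\Pi_n\|_F=1$. The set $F^{(n)}$ is a band set containing $F$, with the same convex hull, and its capacity tends to that of $F$. Finally,

$$ng_{F^{(n)}}=\log\big|\Pi_n+(\Pi_n^2-1)^{1/2}\big|.$$

Thus $|\Pi_n|\ge\sinh(ng_{F^{(n)}})$. Since the zeros are positive, the minimum of $|\Pi_n|$ on $|z|=\rho$ occurs at $z=\rho$. Hence

$$|\Pi_n(\rho)|=1\quad\text{implies}\quad|\Pi_n(z)|\ge\tfrac13\exp\big(ng_{F^{(n)}}(z)\big)\ \text{ for }|z|=\rho.\tag{2.3}$$

LEMMA 2. *Let $E,F$ be band sets. Let $\psi_j$ be analytic in a fixed disc about $0$, real on the real axis and zero at $0$. Suppose $\psi_j\to\psi$ uniformly, with $\psi'(0)>0$. Let $r_j$ be residual polynomials of degree at most $k_j\to\infty$ with $\|r_j\|_E\le e^{o(k_j)}$, and let*

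$$s>\sqrt{\psi'(0)}\;\Omega_E/\Omega_F.$$

*Then for every sufficiently small $\rho$ there are $c>0$ and, for large $j$, residual polynomials $R_j$ of degree at most $sk_j$ such that*

$$|R_j(y)|\le|r_j(\psi_j(y))|\chi_\rho(y)+e^{-ck_j},\qquad y\in F.$$

*Proof.* Choose $\alpha,\alpha'$ with $\sqrt{\psi'(0)}\,\Omega_E<\alpha<\alpha'<s\Omega_F$, and put $n=\lceil sk_j\rceil$. The function $\theta_E\big(w\sqrt{\psi_j(w^2)/w^2}\big)$ is analytic near $0$ and real on the real axis. Its derivative at $0$ tends to $\sqrt{\psi'(0)}\,\Omega_E$. By this and (2.2), for small $\rho$ and large $j$,

$$g_E(\psi_j(w^2))\le\alpha|\operatorname{Im}w|,\qquad ng_{F^{(n)}}(w^2)\ge\alpha'k_j|\operatorname{Im}w|,\qquad|w|^2\le\rho.$$

Also $\Pi_n(w^2)=\cos(n\theta_{F^{(n)}}(w))$. So for large $j$ there is $\rho_j\in[\rho/2,\rho]$ with $|\Pi_n(\rho_j)|=1$.

Put $\beta=(\alpha'-\alpha)/(2\sqrt\rho)$ and $f(z)=r_j(\psi_j(z))e^{-\beta k_jz}$. If $z=w^2$ and $|z|=\rho_j$, then $\operatorname{Re}z=\rho_j-2(\operatorname{Im}w)^2$. Therefore

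$$(\alpha'-\alpha)|\operatorname{Im}w|+\beta\operatorname{Re}z\ge\beta\rho_j.$$

By (2.1) and (2.3), $|f/\Pi_n|\le3\|r_j\|_Ee^{-\beta k_j\rho/2}$ on this circle. Apply Lemma 1. ∎

## 3. The speed-up of a polynomial preconditioner.

Let $E\subset[0,1]$ be a band set. Consider problems $(\mu_j,\varepsilon_j)$ with spectra in $E\setminus\{0\}$ and with unpreconditioned counts $k_j\to\infty$. We say that they *fill* $E$ if, for each fixed $C$,

$$\|p\|_E\le e^{o(k_j)}\|p\|_{\mu_j}\quad\text{uniformly for }\deg p\le Ck_j.\tag{3.1}$$

This is regularity in the sense of Stahl and Totik [17], adapted to a varying measure. It can be verified by the following estimate, which is of the type studied in [7].

LEMMA 3. *Let $P$ be an even real trigonometric polynomial of degree at most $k$, and let $1/k\le t_0\le1/80$. Suppose every $t\in[t_0,\pi-t_0]$ is within $1/(10k)$ of a point where $|P|\le1$. Then $\max|P|\le e^{Ckt_0}$, where $C$ is absolute.*

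*Proof.* Assume $P\neq0$. Put

$$D=\lfloor1/(8t_0)\rfloor,\qquad s=\lceil k/D\rceil,\qquad\Phi(t)=\Big(\frac{\sin Dt}{D\sin t}\Big)^2.$$

Then $V=P(1-\Phi)^s$ has degree at most $5k$, and $|V|\le|P|$. Where $|\sin t|\ge2/D$ we have $1-\Phi\ge3/4$. Chebyshev's inequality in the variable $\cos t$ gives

$$\max|P|\le e^{3k/D}(4/3)^s\max|V|\le27^s\max|V|.$$

Within $t_0$ of $0$ or $\pi$ we have $1-\Phi\le2D^2t_0^2\le1/32$. Hence $|V|$ attains its maximum in $[t_0,\pi-t_0]$. Bernstein's inequality now gives $\max|V|\le2$. Since $s\le Ckt_0$, the lemma follows. ∎

Apply the lemma to each interval of $E$, with $t_0$ fixed but arbitrarily small. We obtain the following criterion.

(3.2) *Condition (3.1) holds if, uniformly on each compact subset of the interior of $E$, every point is within $o(1/k_j)$ of an eigenvalue of mass at least $e^{-o(k_j)}$.*

This criterion places no restriction on the arrangement of the eigenvalues that tend to zero, or on their masses.

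Call a real polynomial $q$ *admissible* for $E$ if $q(0)=0$, $q'(0)>0$ and $q>0$ on $E\setminus\{0\}$. Then $q(E)$ is a band set.

THEOREM 1. *Let the problems $(\mu_j,\varepsilon_j)$ fill $E$. Let $q_j$ be real polynomials of degree at most $m$, vanishing at $0$ and converging to an admissible $q$. Then*

$$\frac{k_j}{N(q_j)}\longrightarrow\sigma_E(q):=\sqrt{q'(0)}\;\frac{\Omega_{q(E)}}{\Omega_E}.$$

*For $E=[0,1]$ the limit is*

$$\sigma(q)=\Big(\frac{q'(0)}{\max_{[0,1]}q}\Big)^{1/2}.\tag{3.3}$$

*Proof.* We omit the index on $k$, $\mu$ and $\varepsilon$, and write $N=N(q_j)$. Enlarge or shrink slightly the image under $q$ of each interval of $E$, keeping the endpoint $0$. This gives band sets with $F^-\subset q_j(E)\subset F^+$ for large $j$. By (2.2), $\Omega_{F^\pm}$ may be taken as close to $\Omega_{q(E)}$ as we wish.

Let $r$ attain the first minimum in (1.2). By (3.1), $\|r\|_E\le e^{o(k)}$. The polynomial $\lambda r$ has derivative $1$ at $0$. Markov's inequality gives $\|\lambda r\|_E\ge ck^{-2}$, and so $\|\lambda r\|_\mu\ge e^{-o(k)}$. Put $\tilde r=(1-\lambda)r$. Since $(1-\lambda)^2\le1-\lambda^2$,

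$$\|\tilde r\|_\mu\le\varepsilon-\tfrac12\|\lambda r\|_\mu^2\le\varepsilon-e^{-o(k)}.\tag{3.4}$$

Apply Lemma 2 to $\tilde r$ and the sets $E,F^+$, with $\psi_j$ the local inverse of $q_j$ at $0$. By admissibility, if $\rho$ is small, $\lambda\in E$ and $q_j(\lambda)<\rho$, then $\psi_j(q_j(\lambda))=\lambda$. The resulting polynomial therefore satisfies

$$\|R\circ q_j\|_\mu\le\|\tilde r\|_\mu+e^{-ck}\le\varepsilon$$

for large $j$. Hence $\limsup N/k\le1/\sigma_E(q)$.

Together with (1.3), this shows that $N$ and $k$ have the same order. Now let $R$ attain the second minimum in (1.2). Put $\tilde R(y)=(1-y/M)R(y)$, where $M=\max F^+$. Condition (3.1) applies to $R\circ q_j$ and to $q_j\cdot(R\circ q_j)$. As above, it gives

$$\|\tilde R\|_{F^-}\le e^{o(N)},\qquad\|\tilde R\circ q_j\|_\mu\le\varepsilon-e^{-o(N)}.$$

Apply Lemma 2 to $\tilde R$ and the sets $F^-,E$, with $\psi_j=q_j$. This yields $\limsup k/N\le\sigma_E(q)$. ∎

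THEOREM 2. *If $q$ is admissible for $E$ and has degree at most $m$, then $\sigma_E(q)\le m$. The supremum over such $q$ is $(1-o(1))m$ as $m\to\infty$. For $E=[0,1]$ the supremum equals $m$, and it is not attained when $m\ge2$.*

*Proof.* The maximum principle gives $g_{q(E)}\circ q\le mg_E$, which proves the first claim.

Let $\Pi_m$ be the scaled Chebyshev polynomial of $E$. For $\eta>0$ the polynomial $q=\frac12(1-\Pi_m)+\eta\lambda$ is admissible. It satisfies $q'(0)\ge m^2\Omega_{E^{(m)}}^2/4$ and $q(E)\subset[0,1+\eta]$. Hence

$$\sigma_E(q)\ge m(1+\eta)^{-1/2}\,\Omega_{E^{(m)}}/\Omega_E.$$

The last ratio tends to $1$ by (2.2), and it equals $1$ when $E=[0,1]$.

Finally, $\sigma(q)=m$ is the case of equality in Markov's inequality. It forces $q$ to be a multiple of $1-T_m(1-2\lambda)$, which vanishes at $\sin^2(\pi/m)$. ∎

Formula (3.3) evaluates the classical preconditioners. The Neumann polynomial $q=1-(1-2\lambda)^m$ with $m$ odd has $\sigma=\sqrt m$.

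The least-squares polynomials of [11] converge, as $[\lambda_{\min},\lambda_{\max}]\to[0,1]$, to those of $[0,1]$. For the Legendre and Chebyshev weights the limits of $1-q$ are

$$\frac1{(m+1)^2}\sum_{i=0}^m(2i+1)P_i(1-2\lambda),\qquad\frac1{2m+1}\Big(1+2\sum_{i=1}^mT_i(1-2\lambda)\Big),$$

where $P_i$ is the Legendre polynomial. In both cases $0<q\le2$ on $(0,1]$. The slopes $q'(0)$ are $m(m+2)/2$ and $2m(m+1)/3$, so $\sigma\ge m/2$.

For large $m$, the minima of $1-q$ tend to those of $2J_1(x)/x$ and $(\sin x)/x$ [18, §§7.32, 8.1]. Thus $\sigma/m$ tends to about $0.66$ and $0.74$, respectively. Least squares therefore obtains a fixed fraction of the largest possible speed-up.

## 4. Optimal preconditioners.

Theorem 2 suggests a Chebyshev polynomial whose interior minima are raised slightly above zero. We now determine how far to raise them, allowing $m$ to be arbitrarily large.

For $m\ge2$ and $\xi>0$ put

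$$\tau=\tanh^2\frac{\xi}{2m},\qquad q_\xi(\lambda)=\frac{\cosh\xi-T_m\big(\frac{1+\tau-2\lambda}{1-\tau}\big)}{1+\cosh\xi}.\tag{4.1}$$

Up to a scalar, this is the preconditioner given by Chebyshev iteration on $[\tau,1]$. With $y_0=\tanh^2(\xi/2)$, it maps $[0,\tau]$ increasingly onto $[0,y_0]$, and it maps $[\tau,1]$ onto $[y_0,1]$.

In this section and the next, $k$ is any positive integer, and

$$K=k/m,\qquad\gamma=1-m^{-2}.$$

Differentiation gives, uniformly in $m$,

$$\sigma(q_\xi)^2=q_\xi'(0)=\frac{m\tanh(\xi/2)}{\tanh(\xi/2m)}=m^2\Big(1-\frac{\gamma\xi^2}{12}+O(\xi^4)\Big).\tag{4.2}$$

THEOREM 3. *There are absolute constants $c,C$ with the following property. Let $m\ge2$, $\Lambda\ge1$ and $0<\xi\le c$. For every residual polynomial $r$ of degree at most $k$ there is a residual polynomial $R$ with*

$$\deg R\le K+\frac{\gamma K\xi^2}{24}+\frac{\Lambda+5}{\xi}+C(K\xi^3+\Lambda)\tag{4.3}$$

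*and*

$$|R(q_\xi(\lambda))|\le|r(\lambda)|+\tfrac12e^{-\Lambda}\|r\|_{[0,1]},\qquad0\le\lambda\le1.\tag{4.4}$$

*Proof.* All constants below are absolute, and $\|r\|$ means $\|r\|_{[0,1]}$. Write $\lambda=\sin^2(s/2m)$ and $y=\sin^2(\theta/2)$, so that $g_{[0,1]}(y)=|\operatorname{Im}\theta|$.

We first invert $y=q_\xi(\lambda)$ near $0$. Since $\tau=O(\xi^2/m^2)$ and $|T_m'|\le Cm^2$ on $[-1,\cosh(\xi/m)]$,

$$q_\xi(\sin^2(s/2m))-\sin^2(s/2)=O(\xi^2)$$

for real $s$. The left side is a trigonometric polynomial of degree at most $m$ in $s/m$, so the bound persists for complex $|s|\le2$. It is also even and vanishes at $0$. Hence

$$q_\xi(\sin^2(s/2m))=\sin^2(s/2)\,(1+O(\xi^2)),\qquad|s|\le1.$$

For small $\xi$, the equation $y=q_\xi(\lambda)$ therefore has an odd analytic solution $s(\theta)=\theta+O(\xi^2)$ on $|\theta|\le1/2$, real on the real axis. Its derivative at $0$ is $m/\sigma(q_\xi)$. By (4.2) and Cauchy's estimates,

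$$s'(\theta)=1+\gamma\xi^2/24+O(\xi^4+\xi^2|\theta|^2),\qquad|\theta|\le1/4.$$

The function $\psi(y)=\sin^2(s(\theta)/2m)$ is the branch of $q_\xi^{-1}$ that vanishes at $0$. Let $|y|=\rho\in[\xi,2\xi]$. Then $|\theta|^2=O(\xi)$, and (2.1) gives

$$|r(\psi(y))|\le\|r\|e^{K|\operatorname{Im}s|}\le\|r\|\exp\Big(K\big(1+\tfrac{\gamma\xi^2}{24}+C\xi^3\big)|\operatorname{Im}\theta|\Big).\tag{4.5}$$

Next we damp the range $[y_0,1]$, where $q_\xi$ has several preimages. Put $\Delta=\lceil(\Lambda+5)/\xi\rceil$ and

$$\varphi(y)=T_\Delta\Big(\frac{1+y_0-2y}{1-y_0}\Big)\Big/\cosh(\Delta\xi).$$

Then $\varphi(0)=1$ and $|\varphi|\le1$ on $[0,1]$. Everywhere in the plane,

$$|\varphi(y)|\le2e^{-\Lambda-5}\exp\big(\Delta\,g_{[y_0,1]}(y)\big).\tag{4.6}$$

For $|y|=\rho$, integration along the circle gives

$$g_{[y_0,1]}(y)=\Big|\operatorname{Im}\int_\rho^y\frac{dz}{\sqrt{(z-y_0)(1-z)}}\Big|.$$

Replacing $y_0$ by $0$ changes this by $O(y_0\rho^{-1/2}|\arg y|)$, whereas $|\operatorname{Im}\theta|\ge c\rho^{1/2}|\arg y|$. Since $y_0/\rho=O(\xi)$,

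$$g_{[y_0,1]}(y)\le(1+C\xi)|\operatorname{Im}\theta|.\tag{4.7}$$

Now let

$$n=\big\lceil K(1+\gamma\xi^2/24+C\xi^3)+\Delta(1+C\xi)\big\rceil,\qquad\Pi(y)=T_n(1-2y).$$

Because $n\ge5/\xi$, we can choose $\rho\in[\xi,2\xi]$ with $|\Pi(\rho)|=1$. By (2.3) and (4.5)–(4.7), Lemma 1 applies on $[0,1]$ to $f=(r\circ\psi)\varphi$, with $\delta=6e^{-\Lambda-5}\|r\|$. The polynomial $R$ that it provides satisfies (4.3).

Let $y=q_\xi(\lambda)$. If $\lambda\le\tau$, then $\psi(y)=\lambda$ and $|f(y)|\le|r(\lambda)|$. If $\lambda>\tau$, then $y\ge y_0$ and $|f(y)|\chi_\rho(y)\le\delta$ by (4.6). In either case $|R(y)|\le|r(\lambda)|+5\delta$. This proves (4.4), since $30e^{-5}<1/2$. ∎

Let $\mathcal P(k,\Lambda)$ be the class of problems for which some residual polynomial $r$ of degree at most $k$ satisfies

$$\|r\|_\mu\le\varepsilon/2,\qquad\|r\|_{[0,1]}\le e^\Lambda\varepsilon.$$

By Theorem 3, $N(q_\xi)$ is bounded by (4.3) throughout this class.

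For example, suppose $r$ annihilates the eigenvalues below $a$ and has modulus at most $\varepsilon/2$ on $[a,1]$, as in the usual estimates of superlinear convergence. Chebyshev's inequality allows $\Lambda=2k\operatorname{artanh}\sqrt a$. Then $\Lambda/K$ is small whenever $m\sqrt a$ is small.

The two leading terms of the excess in (4.3) have the minimum

$$S:=\min_{\xi>0}\Big(\frac{\gamma K\xi^2}{24}+\frac\Lambda\xi\Big)=\Big(\frac{9\gamma K\Lambda^2}{32}\Big)^{1/3},\quad\text{attained at}\quad\xi_*=\Big(\frac{12\Lambda}{\gamma K}\Big)^{1/3}.\tag{4.8}$$

## 5. A lower bound for all polynomial preconditioners.

We now show that $S$ cannot be improved, even by a polynomial chosen with full knowledge of $A$ and $b$. We first need a lemma.

LEMMA 4. *Let $J\ge10$ and $0\le\theta_0\le1$, and let $H$ be a real polynomial of degree at most $N\le3J$. Suppose $|H(2\cos\theta)|\le1$ on $[\theta_0,\pi]$, and also at some point of every closed subinterval of $[0,\pi]$ of length $\pi/J$. Then*

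$$\|H\|_{[-2,2]}\le J^Ce^{(N-J)_+\zeta},\qquad\text{where }\tanh\frac\zeta2=\sin\frac{\theta_0}2,$$

*and $C$ is absolute.*

*Proof.* Put $n=\lfloor J\rfloor-1$, so that $\pi/n\ge\pi/J+\pi/J^2$. For $1\le i\le n$, choose $\theta_i\in((i-1)\pi/n,i\pi/n)$, at distance at least $\pi/(2J^2)$ from the endpoints, such that $x_i=2\cos\theta_i$ satisfies $|H(x_i)|\le1$.

Let $W(x)=\prod(x-x_i)$ and $U(2\cos\theta)=\sin n\theta/\sin\theta$. Both are monic, and the zeros $u_i$ of $U$ interlace those of $W$. Hence

$$\frac UW=\sum\frac{a_i}{x-x_i},\qquad\frac WU=x-\bar x-\sum\frac{b_i}{x-u_i},$$

with $a_i,b_i>0$ and $\sum a_i=1$. Here $\bar x$ and $\sum b_i$ are the mean and variance of the distribution with masses $a_i$ at $x_i$. Thus $|\bar x|\le2$ and $\sum b_i\le4$.

The first identity gives $|W'(x_i)|\ge|U(x_i)|\ge1/(2J)$. The second gives $\|W\|\le4\|U\|+4\|U'\|=O(J^3)$ on $[-2,2]$. By Markov's inequality, $\|W'\|=O(J^5)$.

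Write

$$\frac HW=G+\sum\frac{H(x_i)}{W'(x_i)(x-x_i)},\qquad\deg G\le(N-J)_++2.\tag{5.1}$$

Expanding $1/W$ in the same way, we find that $|G(x)|\le4J^2/\min_i|x-x_i|$ on $I=[-2,2\cos\theta_0]$. By Markov's inequality, $|G|\ge\frac12\|G\|_I$ on a subinterval of $I$ of length $cJ^{-2}$. This subinterval contains a point at distance at least $cJ^{-3}$ from every $x_i$. Therefore $\|G\|_I=O(J^5)$.

Chebyshev's inequality gives $\|G\|_{[-2,2]}\le\|G\|_Ie^{\zeta\deg G}$. Multiplying (5.1) by $W$ completes the proof. ∎

THEOREM 4. *Let $m\ge2$, $k$ and $\Lambda$ vary so that $\Lambda/\log k\to\infty$ and $\Lambda/K\to0$. Then every problem in $\mathcal P(k,\Lambda)$ satisfies*

$$N(q_{\xi_*})\le K+(1+o(1))S.$$

*The class contains a problem on which every real polynomial $q$ of degree at most $m$ with $q(0)=0$ satisfies*

$$N(q)\ge K+(1-o(1))S.$$

*Proof.* We have $\xi_*\to0$ and $S=3\Lambda/(2\xi_*)=o(K)$. The first assertion follows from (4.3).

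For the second, put

$$\varepsilon=e^{-\Lambda},\quad\omega=\sqrt{\xi_*},\quad t_*=\omega/m,\quad d=\lceil(\Lambda+2)/t_*\rceil,\quad k_1=k-d.$$

Then $d/m=o(S)$. Write $\lambda=\sin^2(t/2)$. Take as eigenvalues the points with $t=(i-\frac12)\pi/k_1<t_*$, $i\ge1$, together with those given by $k^4+1$ equally spaced values of $t$ from $t_*$ to $\pi$. Give them equal masses.

Let $r$ be the product of $\cos k_1t$ and the Chebyshev residual polynomial of degree $d$ for $[\sin^2(t_*/2),1]$. It vanishes at the eigenvalues of the first group. At the others $|r|\le2e^{-dt_*}\le\varepsilon/2$. Also $\|r\|_{[0,1]}=1$. So the problem belongs to $\mathcal P(k,\Lambda)$.

Suppose $\|R\circ q\|_\mu\le\varepsilon$, where $R$ is a residual polynomial of degree $N$. We may assume that $N\le2K$, and $q$ cannot be constant. Let $P(t)$ be an affine function of $q(\sin^2(t/2))$ whose range is exactly $[-1,1]$. It is an even trigonometric polynomial of degree at most $m$. Write

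$$P(t)=\cos\theta(t),\quad0\le\theta(t)\le\pi,\qquad R(q(\lambda))=H(2\cos\theta(t)),$$

where $H$ is a polynomial of degree $N$.

We use the classical interpolation formula [1]

$$mP(t)\cos\alpha+P'(t)\sin\alpha=m\sum_{l\in\mathbb Z}(-1)^lw_l\,P\Big(t+\frac{\alpha+l\pi}m\Big),\tag{5.2}$$

where $0<|\alpha|<\pi$, $w_l=\sin^2\alpha/(\alpha+l\pi)^2$ and $\sum w_l=1$. For $P=e^{i\nu t}$, this is the Fourier series of $(\cos\alpha+ix\sin\alpha)e^{-i\alpha x}$ on $[-1,1]$, evaluated at $x=\nu/m$.

Exclude the finitely many $t\in[0,\pi]$ with $|P(t)|=1$. Choose $\alpha=\pm\theta(t)$ so that the left side of (5.2) equals

$$m\cos^2\theta+|\theta'|\sin^2\theta.$$

The right side is at most $m$, and so $|\theta'|\le m$. Thus the image of $[0,t_*]$ under $\theta$ has length at most $\omega$. After replacing $P$ by $-P$ if necessary,

$$\theta([t_*,\pi])=[\theta_0,\pi],\qquad0\le\theta_0\le\omega.$$

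We claim the sharper bound

$$|\theta'(t)|\le m':=m\Big(1-\frac{\gamma}{12}(1-\cos\theta_0)\Big),\qquad0\le t\le t_*.\tag{5.3}$$

Only the case $\theta_0>0$ needs proof. In that case $\theta$ vanishes somewhere in $[0,t_*]$, so $|\alpha|\le\omega$. Let $l=2\nu$, where $\nu$ is not divisible by $m$. The argument of $P$ in (5.2) is then at distance at least $(2\pi-2\omega)/m\ge t_*$ from $2\pi\mathbb Z$. Hence $P\le\cos\theta_0$ there. By convexity, these terms have total weight at least

$$\sin^2\theta\sum_{m\nmid\nu}\frac1{4\pi^2\nu^2}=\frac\gamma{12}\sin^2\theta.$$

The right side of (5.2) is therefore at most $m-\frac{m\gamma}{12}(1-\cos\theta_0)\sin^2\theta$. This proves (5.3).

At every eigenvalue $|R\circ q|\le2k^2\varepsilon$. Each point of $[-2,2\cos\theta_0]$ is within $2\pi mk^{-4}$ of the image of an eigenvalue. So Markov's inequality gives $|H|\le4k^2\varepsilon$ on this interval.

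Each $t\in[0,t_*]$ is within $\pi/(2k_1)$ of an eigenvalue angle in $[0,t_*]$. Since $\theta$ maps onto $[0,\pi]$, (5.3) shows that Lemma 4 applies to $H/(4k^2\varepsilon)$ with $J=k_1/m'$. As $H(2\cos\theta(0))=R(0)=1$,

$$(N-J)_+\,\zeta\ge\Lambda-O(\log k)=(1-o(1))\Lambda.$$

In particular $\theta_0>0$. Since $\theta_0\le\omega\to0$, we have $\zeta=(1+o(1))\theta_0$ and

$$J\ge K-o(S)+(1-o(1))\gamma K\theta_0^2/24.$$

Consequently, by (4.8),

$$N\ge K-o(S)+(1-o(1))\Big(\frac{\gamma K\theta_0^2}{24}+\frac\Lambda{\theta_0}\Big)\ge K+(1-o(1))S.\qquad∎$$

## 6. Min–max preconditioners.

Write

$$2\lambda=\lambda_{\max}+\lambda_{\min}-(\lambda_{\max}-\lambda_{\min})\cos u,\qquad\kappa=\lambda_{\max}/\lambda_{\min}.$$

The min–max polynomial of [11] is

$$q(\lambda)=1-\cos(mu)\Big/T_m\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

Its interior minima all equal $q(\lambda_{\min})$. For $m\ge2$ its limit as $\lambda_{\min}\to0$ is not admissible, so Theorem 1 does not apply. It sends eigenvalues from the middle of the spectrum to the very bottom. If these are dense, PCG can do little better than the Chebyshev bound.

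THEOREM 5. *Let $q$ be the min–max polynomial of degree $m\ge2$. Suppose each $u\in[\pi/m,2\pi/m]$ is within $1/(2mN)$ of the angle of an eigenvalue of mass at least $w^2$. Then the relative error after $N$ steps of PCG is at least*

$$\frac w2\Big/T_{mN}\Big(\frac{\kappa+1}{\kappa-1}\Big).$$

*Proof.* The residual polynomial $R\circ q$ has degree at most $mN$. Its maximum modulus on $[\lambda_{\min},\lambda_{\max}]$ is therefore at least $1/T_{mN}(\frac{\kappa+1}{\kappa-1})$. As a function of $u$ it is even and has period $2\pi/m$, so this maximum is attained in $[\pi/m,2\pi/m]$. By Bernstein's inequality, the modulus at the neighbouring eigenvalue is at least half the maximum. ∎

We now compare the preconditioners on the five-point approximation to the Dirichlet problem in the unit square. After scaling, the eigenvalues are

$$\tfrac12(s_i+s_j),\qquad s_i=\sin^2(i\pi h/2),\qquad1\le i,j<1/h.$$

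THEOREM 6. *Fix $0<\alpha<\beta$. Suppose that every eigenvalue has mass at least $h^{2\alpha}$. Let $\varepsilon=h^\beta$ and $L=\log(1/\varepsilon)$, and let $k$ be the unpreconditioned count. As $h\to0$:*

a) *$ch^{-3/4}\le k\le C\sqrt L/h$, and the problems fill $[0,1]$. Thus the Legendre and Chebyshev least-squares polynomials of fixed degree $m$ take $(1+o(1))k/\sigma$ steps, with $\sigma\ge m/2$.*

b) *The min–max polynomial of fixed degree $m\ge3$ takes at least $(1-o(1))(1-\alpha/\beta)L/(\pi mh)$ steps. Hence $N(q)/k\to\infty$.*

c) *If $2\le m=o(k/L^{3/2})$, then $N(q_\xi)=(1+o(1))k/m$ for a suitable $\xi$.*

The hypothesis holds with $\alpha=4$, with probability tending to one, when $x_0=0$ and $b$ is standard Gaussian. Indeed, the masses are proportional to $b_i^2/\lambda_i$, where $b_i$ are the eigencomponents of $b$. With probability tending to one, $\min b_i^2\ge h^5$ and $\sum b_i^2/\lambda_i\le h^{-3}$.

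*Proof.* We first bound the gaps in the spectrum. Given $x\in[0,\frac12]$, take the largest $i\ge0$ with $s_i\le2x$, and then the largest $j\ge0$ with $s_j\le2x-s_i$. An index equal to $0$ or $1/h$ may be replaced by its neighbour at a cost $O(h^2)$. Since $s_{i+1}-s_i\le Ch(\sqrt{s_i}+h)$,

$$\operatorname{dist}(x,\operatorname{spec}A)\le C(h^{3/2}x^{1/4}+h^2).\tag{6.1}$$

The spectrum is symmetric about $\frac12$, so all gaps are $O(h^{3/2})$.

a) Let $r$ attain the first minimum in (1.2). If $k\le ch^{-3/4}$, Markov's inequality would give $\|r\|_{[0,1]}\le2h^{\beta-\alpha}<1$. This contradicts $r(0)=1$.

For the upper bound put $a=Lh^2$ and $d=\lceil a^{-1/2}\rceil$. Since $s_i\ge i^2h^2$, the $\nu$th smallest eigenvalue satisfies $\lambda_\nu\ge\nu h^2/2$. So there are $M\le2L$ eigenvalues below $a$. With $\lambda=\sin^2(t/2)$, the residual polynomial

$$\Phi(\lambda)=\Big(\frac{\sin(dt/2)}{d\sin(t/2)}\Big)^2$$

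has degree $d-1$ and is at most $\min(1,a/\lambda)$. Hence, on $[0,1]$,

$$\Phi(\lambda)^M\prod_{\nu\le M}\Big|1-\frac\lambda{\lambda_\nu}\Big|\le\prod_{\nu\le M}\frac a{\lambda_\nu}\le\frac{(2L)^M}{M!}\le e^{2L}.$$

Multiply by the Chebyshev residual polynomial for $[a,1]$ of degree $\lceil2L/\sqrt a\rceil$. The product has degree $O(\sqrt L/h)$, and its modulus is at most $2e^{-2L}\le\varepsilon$ on the spectrum. The filling property now follows from (3.2), and Theorem 1 applies.

b) The usual Chebyshev bound gives $N(q)=O(L/h)$. For $m\ge3$ the interval $[\pi/m,2\pi/m]$ lies inside $(0,\pi)$, so the gaps in $u$ there are $O(h^{3/2})$. Apply Theorem 5 with $w=h^\alpha$ and $(\kappa+1)/(\kappa-1)=1/\cos\pi h$.

c) By (6.1), an angle $t\in[h,\pi/2]$ is within $Ch^{3/2}t^{-1/2}$ of the angle of an eigenvalue. The same holds symmetrically near $\pi$. Apply Lemma 3 with a degree bound of order $\sqrt L/h$ exceeding $k$, and with $t_0$ a large multiple of $Lh$. This gives

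$$\|p\|_{[0,1]}\le e^{CL^{3/2}}\|p\|_\mu,\qquad\deg p\le k+1.$$

As in (3.4), the polynomial $\tilde r=(1-\lambda)r$ satisfies

$$\|\tilde r\|_\mu\le\varepsilon-e^{-CL^{3/2}},\qquad\|\tilde r\|_{[0,1]}\le e^{CL^{3/2}}.$$

Apply Theorem 3 to $\tilde r$, with $\Lambda$ a large multiple of $L^{3/2}$ and $\xi=(m\Lambda/k)^{1/3}$. We obtain $N(q_\xi)\le(1+o(1))k/m$. The reverse inequality is (1.3). ∎

## 7. Summary.

In exact arithmetic we have established the following.

i) When the spectra fill $[0,1]$, an admissible polynomial preconditioner divides the iteration count asymptotically by $(q'(0)/\max q)^{1/2}$. Theorem 1 gives the corresponding factor for a finite union of intervals.

ii) For such spectra and large $m$, the Legendre and Chebyshev least-squares polynomials achieve about $66$ and $74$ percent of the largest possible speed-up.

iii) On $\mathcal P(k,\Lambda)$, with $m\ge2$ and $\log k\ll\Lambda\ll k/m$, the Chebyshev polynomial of $[\tau,1]$ with

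$$\tau\sim\frac1{4m^2}\Big(\frac{12\,m\Lambda}{(1-m^{-2})k}\Big)^{2/3}$$

is optimal in the worst case, through the second term of the iteration count. It requires no estimate of $\lambda_{\min}$.

iv) The polynomial of least condition number can be worse than no preconditioner by an unbounded factor, already for Laplace's equation.

The effect of rounding errors, and the second-order term for spectra with gaps, are not treated here.

## REFERENCES

[1] N. I. ACHIESER, *Theory of Approximation*, Ungar, New York, 1956.

[2] S. F. ASHBY, T. A. MANTEUFFEL AND J. S. OTTO, *A comparison of adaptive Chebyshev and least squares polynomial preconditioning for Hermitian positive definite linear systems*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 1–29.

[3] B. BECKERMANN AND A. B. J. KUIJLAARS, *Superlinear convergence of conjugate gradients*, SIAM J. Numer. Anal., 39 (2001), pp. 300–329.

[4] L. BERGAMASCHI, M. FERRONATO, G. ISOTTON, C. JANNA AND A. MARTÍNEZ, *Parallel matrix-free polynomial preconditioners with application to flow simulations in discrete fracture networks*, arXiv:2208.01339.

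[5] L. BERGAMASCHI AND A. MARTÍNEZ, *Parallel Newton–Chebyshev polynomial preconditioners for the conjugate gradient method*, arXiv:2008.01440.

[6] J. S. CHRISTIANSEN, B. SIMON AND M. ZINCHENKO, *Asymptotics of Chebyshev polynomials, I: subsets of $\mathbb R$*, Invent. Math., 208 (2017), pp. 217–245.

[7] D. COPPERSMITH AND T. J. RIVLIN, *The growth of polynomials bounded at equally spaced points*, SIAM J. Math. Anal., 23 (1992), pp. 970–983.

[8] P. F. DUBOIS, A. GREENBAUM AND G. H. RODRIGUE, *Approximating the inverse of a matrix for use in iterative algorithms on vector processors*, Computing, 22 (1979), pp. 257–268.

[9] B. FISCHER AND R. W. FREUND, *On adaptive weighted polynomial preconditioning for Hermitian positive definite matrices*, SIAM J. Sci. Comput., 15 (1994), pp. 408–426.

[10] R. W. FREUND, *On polynomial preconditioning and asymptotic convergence factors for indefinite Hermitian matrices*, Linear Algebra Appl., 154–156 (1991), pp. 259–288.

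[11] O. G. JOHNSON, C. A. MICCHELLI AND G. PAUL, *Polynomial preconditioners for conjugate gradient calculations*, SIAM J. Numer. Anal., 20 (1983), pp. 362–376.

[12] I. E. KAPORIN, *Using Chebyshev polynomials and approximate inverse triangular factorizations for preconditioning the conjugate gradient method*, Comput. Math. Math. Phys., 52 (2012), pp. 169–193.

[13] D. S. LUBINSKY, *A new approach to universality limits involving orthogonal polynomials*, Ann. of Math., 170 (2009), pp. 915–939.

[14] D. P. O'LEARY, *Yet another polynomial preconditioner for the conjugate gradient algorithm*, Linear Algebra Appl., 154–156 (1991), pp. 377–388.

[15] T. RANSFORD, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[16] Y. SAAD, *Practical use of polynomial preconditionings for the conjugate gradient method*, SIAM J. Sci. Statist. Comput., 6 (1985), pp. 865–881.

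[17] H. STAHL AND V. TOTIK, *General Orthogonal Polynomials*, Cambridge University Press, Cambridge, 1992.

[18] G. SZEGŐ, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

[19] V. TOTIK, *Polynomial inverse images and polynomial inequalities*, Acta Math., 187 (2001), pp. 139–160.
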